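# The Largest Index Variance of Unitary Ensembles with a Given Range of Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the variance of the number of positive eigenvalues (the index) of an $N\times N$ invariant random matrix with an arbitrary weight, in the orthogonal ($\beta=1$) and unitary ($\beta=2$) classes. Suppose that, as in the Gaussian ensembles, all but $o(\ln N)$ eigenvalues on average have absolute values in a range $[\ell,L]$ with $L/\ell=O(N)$. Then the variance is at most $(\gamma+o(1))\ln N/(\beta\pi^2)$, where $\gamma=1.1478\ldots$ is the maximum of a ratio of elliptic integrals. The Gaussian ensembles have $1$ in place of $\gamma$. For $\beta=2$ the constant $\gamma$ is optimal, and it is attained by $N$-dependent weights that obey the semicircle law. For $\beta=2$ we also determine all limiting index statistics, at speed $\ln(L/\ell)$, of spectra confined to such a range. The optimal constant for $\beta=1$ is left open.

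---

Random matrix theory is useful largely because its predictions depend little on the ensemble. When a prediction does depend on the ensemble, one would like to know by how much it can change. We answer this question for the index $N_+$, the number of positive eigenvalues. For a random Hessian, the index counts the stable directions at a stationary point. For free fermions on a line, it counts the particles on one side of the origin.

Following a replica computation by Cavagna, Garrahan and Giardina [1], Majumdar, Nadal, Scardicchio and Vivo [2] obtained the large deviations of $N_+$ for Gaussian matrices with Dyson index $\beta$, and deduced that
$$
\operatorname{Var}N_+\simeq\frac{\ln N}{\beta\pi^2}.\tag{1}
$$
They asked whether this logarithmic growth extends to non-Gaussian ensembles. Central limit theorems with the normalization (1) are proved for the Gaussian ensembles [3] and for regular one-cut analytic potentials [4]. The Cauchy ensemble has twice the variance [5], and very soft confinement gives linear number variances [6]. For arbitrary weights at $\beta=2$, the general concentration inequality of [7] gives a variance $O(N)$.

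These results suggest comparing the variance with the range of scales occupied by the spectrum. The ratio of the largest to the smallest $|\lambda_i|$ is of order $N$ for Gaussian matrices and $N^2$ for Cauchy matrices. In both cases the variance is $1/(\beta\pi^2)$ times the logarithm of this ratio. Can another weight, using the same range of scales, produce more? If so, how much more?

In this Letter we solve this problem exactly for $\beta=2$, and to within 15% for $\beta=1$. We consider the eigenvalue law
$$
\frac1{Z}\prod_{j<k}|\lambda_j-\lambda_k|^\beta\prod_{i=1}^N\mu(d\lambda_i),\tag{2}
$$
where $\mu$ is any finite positive measure with $0<Z<\infty$. It may depend on $N$. For $0<\ell<L$, we call $\{\ell\le|\lambda|\le L\}$ a *window* of width $T=\ln(L/\ell)$, and write $N_{\rm out}$ for the number of eigenvalues outside it. The letter $C$ denotes absolute constants. There are four results.

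**(A)** For $\beta\in\{1,2\}$ and every $N$, $\mu$ and window,
$$
\operatorname{Var}N_+\le\frac{\gamma\,T}{\beta\pi^2}+C\ln(2+T)+3\langle N_{\rm out}\rangle,
\qquad
\gamma=\max_{0<k<1}\frac{\pi E(k)}{2K'(k)}=1.1478\ldots\tag{3}
$$
Here $K$ and $E$ are the complete elliptic integrals, and $K'(k)=K(\sqrt{1-k^2})$. For the Gaussian weight $e^{-\beta\lambda^2/2}$, the window $N^{-1/2}\le|\lambda|\le2\sqrt N$ has $T=\ln 2N$ and $\langle N_{\rm out}\rangle=O(1)$.

**(B)** For $\beta=2$ the constant $\gamma$ cannot be lowered. For every large $N$ there is a positive real-analytic weight with
$$
\operatorname{Var}N_+=\frac{\gamma\ln N}{2\pi^2}+O(\ln\ln N).\tag{4}
$$
With probability at least $1-N^{-2}$, all its eigenvalues lie in the Gaussian window just described, and their counting function is uniformly within $C\ln N$ of the semicircle prediction.

The remaining results concern the whole distribution, for $\beta=2$ and $\mu$ supported in a window. It is classical that $N_+$ is then a sum of independent Bernoulli variables with means $\nu_i$. We discard the means equal to $0$ or $1$, and write the other $n$ as
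$$
\nu_i=\frac{\sigma_i^2}{1+\sigma_i^2}=\nu(u_i),\qquad\sigma_i=e^{u_i},\qquad\nu(u)=\frac{1+\tanh u}2 .
$$

**(C)** The $\sigma_i$ are distinct, and for every $i$,
$$
\Pi_i:=\prod_{j\ne i}\left|\frac{\sigma_i+\sigma_j}{\sigma_i-\sigma_j}\right|\le\cosh\frac T2 .\tag{5}
$$
Conversely, any $n$ distinct positive numbers are the $\sigma_i$ of an $n$-particle ensemble supported in a window of width at most $2\ln(n\max_i\Pi_i)$.

**(D)** Let $G(u)=\ln\coth(|u|/2)$. As $T\to\infty$, the possible limits of $T^{-1}\ln\langle e^{\theta(N_+-\langle N_+\rangle)}\rangle$, $\theta\in\mathbb R$, are exactly the functions
$$
\int\Big[\ln\big(1-\nu(u)+\nu(u)e^\theta\big)-\theta\nu(u)\Big]\varrho(du),
\qquad\varrho\ge0,\quad G*\varrho\le\tfrac12 .\tag{6}
$$
The flat measure $\varrho=du/\pi^2$ gives the Gaussian answer $\theta^2/(4\pi^2)$. The Gaussian coefficient can be exceeded in the variance, but it bounds the far tails. With $T'=T+C\ln(2+T)$,
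$$
\operatorname{Prob}\big(|N_+-\langle N_+\rangle|\ge CT'+t\big)\le2e^{-\pi^2t^2/T'}\qquad(t\ge0).\tag{7}
$$

We begin the proofs by reducing the case $\beta=2$ to a Cauchy matrix. Let $p_0,\dots,p_{N-1}$ be the orthonormal polynomials of $\mu$, and let $A_{jk}=\int_{\lambda>0}p_jp_k\,d\mu$ be the overlap matrix. Andréief's identity gives
$$
\langle z^{N_+}\rangle=\det\big(I+(z-1)A\big).
$$
Thus the $\nu_i$ are the eigenvalues of $A$, and $\operatorname{Var}N_+=\operatorname{tr}(A-A^2)$.

Suppose that $\mu$ is supported in the window. To prove (5), we may assume that it has infinite support on each half-line. Indeed, we can add a small multiple of Lebesgue measure on the window and pass to the limit. Factors in (5) whose $\nu_j$ tend to $0$ or $1$ can be dropped, since every factor is at least $1$.

The law of $N_+$ depends only on the moments of order at most $2N-2$ on each half-line. We may therefore replace each half of $\mu$ by its $N$-point Gauss quadrature. This gives nodes $x_i$ and $-y_j$, with $x_i,y_j\in[\ell,L]$, and positive weights $w_i^+$ and $w_j^-$.

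Put $Q(\lambda)=\prod_j(\lambda+y_j)$. Use as a basis the Lagrange polynomials of the negative nodes, divided by $(w_j^-)^{1/2}$. The Gram matrices of the negative and positive half-lines become $I$ and $H^{\mathsf T}H$, where
$$
H_{ij}=\frac{a_ib_j}{x_i+y_j},\qquad a_i=\sqrt{w_i^+}\,Q(x_i),\qquad b_j=\frac1{\sqrt{w_j^-}\,Q'(-y_j)} .\tag{8}
$$
Hence $\langle z^{N_+}\rangle\propto\det(I+zH^{\mathsf T}H)$, and the $\sigma_i$ are the singular values of $H$.

The closest earlier estimate is that of Beckermann and Townsend [8]. For such matrices, with singular values in decreasing order, it reads $\sigma_{i+j}\le4e^{-\pi^2j/(T+\ln4)}\sigma_i$. Applied to (8), it gives the leading term of (3) with $1+\ln2$ in place of $\gamma$. To reach the optimal constant we write the displacement equation of $H$ in its singular basis, as is done for balanced realizations in control theory [9].

We prove (5) for the nonzero singular values of any real, possibly rectangular, matrix $H_{ij}=a_ib_j/(x_i+y_j)$ with $x_i,y_j\in[\ell,L]$. With $X=\operatorname{diag}(x_i)$ and $Y=\operatorname{diag}(y_j)$, we have $XH+HY=ab^{\mathsf T}$. Let $H=U\Sigma V^{\mathsf T}$ be the singular value decomposition with $\Sigma$ invertible. Multiply the equation by $U^{\mathsf T}$ on the left and $V$ on the right, and add its transpose. This gives
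$$
M\Sigma+\Sigma M=\tilde a\tilde b^{\mathsf T}+\tilde b\tilde a^{\mathsf T},
\qquad M=U^{\mathsf T}XU+V^{\mathsf T}YV,
$$
where $\tilde a=U^{\mathsf T}a$ and $\tilde b=V^{\mathsf T}b$. The spectrum of $M$ lies in $[2\ell,2L]$.

Fix $i$. Since $\tilde a_i\tilde b_i=\sigma_iM_{ii}>0$, we can rescale $(\tilde a,\tilde b)$ to $(t\tilde a,\tilde b/t)$ so that $\tilde a_i=\tilde b_i$. Put $v=(\tilde a+\tilde b)/\sqrt2$ and $w=(\tilde a-\tilde b)/\sqrt2$. Then
$$
M=\Gamma_v-\Gamma_w,\qquad(\Gamma_v)_{jk}=\frac{v_jv_k}{\sigma_j+\sigma_k}.
$$
The matrix $\Gamma_w$ is positive semidefinite, being the Gram matrix of the functions $w_je^{-\sigma_jt}$ on $t>0$. Also $w_i=0$. Therefore $\Gamma_v\ge M>0$ and $(\Gamma_v)_{ii}=M_{ii}$. In particular $\Gamma_v$ is invertible, so the $\sigma_j$ are distinct. Cauchy's determinant formula and Kantorovich's inequality now give
$$
\Pi_i^2=(\Gamma_v)_{ii}(\Gamma_v^{-1})_{ii}\le M_{ii}(M^{-1})_{ii}\le\frac{(L+\ell)^2}{4L\ell}=\cosh^2\frac T2 .
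$$

For the converse, take distinct $\sigma_1,\dots,\sigma_n>0$ and put $v_j=\sqrt{2\sigma_j}$. The matrix $\Gamma_v$ is positive definite, with $\operatorname{tr}\Gamma_v=n$ and $\operatorname{tr}\Gamma_v^{-1}=\sum_i\Pi_i^2$. Its eigenvalues $x_i$ therefore satisfy
$$
\max_i x_i/\min_i x_i\le n^2\max_i\Pi_i^2 .
$$
Write $\Gamma_v\Sigma+\Sigma\Gamma_v=vv^{\mathsf T}$ in an orthonormal eigenbasis of $\Gamma_v$. In that basis $\Sigma$ has entries $a_ia_j/(x_i+x_j)$. As $\Sigma$ is invertible, the $x_i$ are distinct and the $a_i$ are nonzero. Place atoms at $\pm x_i$, and choose their weights so that (8) reproduces this matrix up to signs of rows and columns. This proves (C).

We next turn (5) into a constraint on a potential. It implies $\sum_{j\ne i}G(u_i-u_j)\le T/2$. Let $d(u)$ be the distance from $u$ to the set $\{u_i\}$. Then
$$
\sum_jG(u-u_j)\le\frac T2+2G(d(u))\qquad(u\in\mathbb R).\tag{9}
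$$
To see this between two consecutive points, omit their two terms. The remaining sum is convex there, and it is at most $T/2$ at both ends. Beyond the extreme points, omit the nearest term and use monotonicity.

By (5), an interval of length $3$ contains at most $1+T/(2G(3))$ of the $u_i$. So in any unit interval, the set $\{d\le\delta\}$ has length at most $C(1+T)\delta$ for $\delta\le1$. Since $G(\delta)\le\ln(1+2/\delta)$, the $L^3$ norm of $G(d(\cdot))$ on that interval is at most $C\ln(2+T)$. Integrating (9) against any density $m\ge0$ and using Hölder's inequality, we obtain
$$
\sum_i(G*m)(u_i)\le\frac T2\int m+C\ln(2+T)\sum_{j\in\mathbb Z}\|m\|_{L^{3/2}[j,j+1]} .\tag{10}
$$

In the other direction, let $\varrho\ge0$ satisfy $G*\varrho\le1/2$. It has no atoms, and its mass on unit intervals is bounded. For large $T$, put $R=T-5\ln T$. Starting at $-R$, choose as many successive points $u_j\in[-R,R]$ as possible with $\varrho([u_j,u_{j+1}])=1/R$. Their number is $n=O(T^2)$, and $n=O(T)$ if $\varrho$ is finite. Monotonicity of $G$ gives
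$$
\ln\Pi_i\le R\,(G*\varrho)(u_i)\le R/2 .
$$
By (C), these points come from an ensemble in a window of width $T$. Their counting function differs from $R\varrho([-R,u])$ by at most $1$ on $[-R,R]$. Hence, for each fixed $f$ of bounded variation and exponential decay,
$$
\sum_if(u_i)=T\int f\,d\varrho+O(\ln T).\tag{11}
$$

We must therefore maximize $\int f\,d\varrho$ subject to $G*\varrho\le1/2$. Constraints with the same Green kernel describe soliton gases [10]. We solve the problem for two functions, written in the variable $\xi=\tanh u$:
$$
f_{\rm var}=\nu(1-\nu)=\frac{1-\xi^2}4,\qquad f_{\rm ent}=-\nu\ln\nu-(1-\nu)\ln(1-\nu).
$$
The sum $\sum_if_{\rm var}(u_i)$ is the index variance. The sum $\sum_if_{\rm ent}(u_i)$ is the entanglement entropy of the half-line in the associated free-fermion state [11].

The map $\zeta=\tanh u$ sends the strip $|\operatorname{Im}u|<\pi/2$ onto $\Omega=\mathbb C\setminus\{\xi\in\mathbb R:|\xi|\ge1\}$. For real $u,u'$, the Green function of the strip is $G(u-u')$. So $G*m$ is the Green potential in $\Omega$ of the measure $m$, expressed in the variable $\xi$.

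This gives a rule for computing potentials. Let $0<k<1$. Let $g$ be analytic in the upper half-plane, $O(\zeta^{-2})$ at infinity, and continuous up to the real axis except for at most inverse square-root singularities at $\pm k,\pm1$. Suppose that $g$ is imaginary for $|\xi|>1$, real for $k<|\xi|<1$, and has imaginary part $\pi m(\xi)$ for $|\xi|<k$. Then the potential of $m(\xi)\,d\xi$ is $\operatorname{Re}\int_\infty^\zeta g$. Indeed, the even reflection of this function is bounded, vanishes on $\partial\Omega$, and has Laplacian $-2\pi m$. Below we use the branch $\sqrt{\zeta^2-k^2}\sim\zeta$ and the principal branch of $\sqrt{1-\zeta^2}$.

First take $g=-1/\big(K'(k)\sqrt{\zeta^2-k^2}\sqrt{1-\zeta^2}\big)$. Since $\int_k^1[(\xi^2-k^2)(1-\xi^2)]^{-1/2}d\xi=K'(k)$, the measure
$$
e_k(d\xi)=\frac{d\xi}{\pi K'(k)\sqrt{(k^2-\xi^2)(1-\xi^2)}},\qquad|\xi|<k,\tag{12}
$$
has potential $1$ on $[-k,k]$ and at most $1$ elsewhere. Thus every $e_k/2$ is admissible. We show that one of them is optimal by constructing a matching $m$ for (10).

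Let $f$ be either of our two functions of $\xi$. Define
$$
q(\xi)=-f'(\xi)\sqrt{1-\xi^2},\qquad r(\xi^2)=\xi q(\xi).
$$
In both cases $r$ is strictly concave on $[0,1]$, with $r(0)=r(1)=0$ and $r'(0)<\infty$. For the variance, $r(y)=y\sqrt{1-y}/2$. For the entropy, $2r'(\tanh^2u)=\cosh u-u\sinh u+u/\sinh u$, which decreases for $u>0$. Put
$$
D_k(\xi)=\frac1\pi\int_{-k}^k\frac{q(t)-q(\xi)}{t-\xi}\frac{dt}{\sqrt{k^2-t^2}}
=\frac1\pi\int_{-k}^k\frac{r(t^2)-r(\xi^2)}{t^2-\xi^2}\frac{dt}{\sqrt{k^2-t^2}} .
$$
The second form follows by averaging over $t\to-t$. By concavity, $D_k$ is strictly decreasing in $|\xi|$. Let $\psi_k=0$ on $[-k,k]$, and
$$
\psi_k(\xi)=\int_k^{|\xi|}\sqrt{\frac{t^2-k^2}{1-t^2}}\,D_k(t)\,dt\qquad(k\le|\xi|\le1).
$$

The value $\psi_k(1)$ is continuous in $k$. As $k\to0$, $D_k(\xi)\to q(\xi)/\xi$ boundedly, so $\psi_k(1)\to f(0)>0$. For $k\to1$, substitute $t=k\sin\phi$ in $D_k(k)$. The divided difference is at most $r'(0)$ and tends to $-r(\sin^2\phi)/\cos^2\phi$. By Fatou's lemma $D_k(k)<0$ for $k$ near $1$, and then $\psi_k(1)<0$.

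We can therefore fix $k$ with $\psi_k(1)=0$. For this $k$, the function $D_k$ changes sign exactly once on $(0,1)$, at a point of $(k,1)$. It follows that $\psi_k\ge0$ everywhere and that
$$
m(\xi)=\frac1\pi\sqrt{\frac{k^2-\xi^2}{1-\xi^2}}\,D_k(\xi)\ge0\qquad(|\xi|<k).
$$
Now apply the rule to
$$
g(\zeta)=-\frac{\sqrt{\zeta^2-k^2}}{\pi\sqrt{1-\zeta^2}}\int_{-k}^k\frac{q(t)\,dt}{(\zeta-t)\sqrt{k^2-t^2}} .
$$
This is $O(\zeta^{-2})$ because $q$ is odd, and it is imaginary for $|\xi|>1$. To find its boundary values on $(-1,1)$, use $\pi^{-1}\int_{-k}^k(\zeta-t)^{-1}(k^2-t^2)^{-1/2}dt=(\zeta^2-k^2)^{-1/2}$. They are $f'+i\pi m$ for $|\xi|<k$, and $f'+\psi_k'$ for $k<|\xi|<1$. Since $f$ and $\psi_k$ vanish at $\pm1$,
$$
G*m=f+\psi_k\ge f,\qquad\text{with equality on }[-k,k].\tag{13}
$$

For every $h\in(0,1)$, symmetry of $G$ gives
$$
\int f\,de_h\le\int(G*m)\,de_h=\int(G*e_h)\,dm\le\int dm,
$$
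with equality at $h=k$. Hence $\frac12\int dm$ equals
$$
c(f)=\max_{0<k<1}\frac1{2\pi K'(k)}\int_{-k}^k\frac{f(\xi)\,d\xi}{\sqrt{(k^2-\xi^2)(1-\xi^2)}} .
$$
In the variable $u$, the density of $m$ is bounded and compactly supported. Combining (10) and (13), and applying (11) to $\varrho=e_k/2$, we arrive at the central formula
$$
\sup\sum_if(u_i)=c(f)\,T+O(\ln(2+T)).\tag{14}
$$
The supremum is over all $N$ and all $\mu$ supported in a window of width $T$.

For the variance, the integral in $c(f)$ equals $E(k)/2$, so $c(f_{\rm var})=\gamma/(2\pi^2)$. Numerically the maximum is at $k\approx0.758$ and equals $0.05815$, against the Gaussian value $0.05066$. For the entropy, $c(f_{\rm ent})\approx0.180$, against $1/6$ for the flat measure. Fermion chains with exponentially graded couplings were already known to be highly entangled [12]. Equation (14) gives the largest entropy per unit of $T$ for the states associated with (2).

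To complete (A) for $\beta=2$, we allow eigenvalues outside the window. Let $A_+$ be the Gram matrix of the $p_j$ on $[\ell,L]$, and let $W$ be their Gram matrix on the whole window. Then $0\le W\le I$ and $\operatorname{tr}(I-W)=\langle N_{\rm out}\rangle$. By the perturbation used earlier, we may assume $W$ invertible.

The restriction of $\mu$ to the window has overlap matrix $A'=W^{-1/2}A_+W^{-1/2}$ in a suitable orthonormal basis. Since $0\le A-A_+\le I-W$ and $0\le A'\le I$, the trace norm satisfies
$$
\|A-A'\|_1\le\operatorname{tr}(I-W)+2\operatorname{tr}(I-W^{1/2})\le3\langle N_{\rm out}\rangle .
$$
The two variances differ by $|\operatorname{tr}[(A-A')(I-A-A')]|\le\|A-A'\|_1$. Together with (14), this proves (3) for $\beta=2$.

We now construct the example (B). Apply (11) to the optimal $e_k/2$, and dilate the resulting ensemble into $2N^{-1/2}\le|\lambda|\le\sqrt N$. This gives an atomic measure $\mu_0$ whose ensemble has $n=O(\ln N)$ particles and the variance (4).

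Choose $N-n$ distinct points $t_j$ in the interior of the Gaussian window, avoiding the atoms of $\mu_0$, with counting function within $C\ln N$ of the semicircle prediction. This is possible because the central gap carries only $O(1)$ eigenvalues under the semicircle law. Put
$$
\mu(d\lambda)=\frac{\mu_0(d\lambda)}{\prod_j(\lambda-t_j)^2}+B\sum_j\delta_{t_j}(d\lambda).
$$
Each atom holds at most one eigenvalue. As $B\to\infty$, all the $t_j$ are therefore occupied with probability tending to one. Their repulsion cancels the denominator, so the other $n$ eigenvalues follow the ensemble of $\mu_0$.

Finally, convolve $\mu$ with a narrow Gaussian to obtain a positive analytic weight. At fixed $N$ and $B$, the law (2) converges weakly as the width tends to zero, and no atom lies at the origin or on an edge of the window. Taking $B$ large and then the width small proves (B).

For (D), note that the integrand in (6) is continuous, has bounded variation and decays exponentially. By (11), every admissible $\varrho$ occurs. Conversely, the measures $T^{-1}\sum_i\delta_{u_i}$ have uniformly bounded mass on unit intervals. Along a subsequence they converge vaguely to some $\varrho$, and the integrals in (6) converge. Applying (10) to indicators of short intervals gives $G*\varrho\le1/2$ almost everywhere. Lower semicontinuity extends this to every point.

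For the tail bound, let $\Lambda(\theta)=\ln\langle e^{\theta(N_+-\langle N_+\rangle)}\rangle$ with $\theta>0$, and put $J=[-\theta/2,0]$. Then
$$
\Lambda'(\theta)=\sum_i\big[\nu(u_i+\theta/2)-\nu(u_i)\big]\le\sum_ie^{-2\operatorname{dist}(u_i,J)} .
$$
The series $G(u)=2\sum_{j\ \rm odd}e^{-j|u|}/j$ gives $\int G=\pi^2/2$, $\int_t^\infty G\le Ce^{-t}$ for $t\ge0$, and $G(u)\ge2e^{-|u|}$. Consider the density $2/\pi^2$ on $J$, plus a large absolute constant on a unit interval at each end of $J$. By these estimates its potential dominates $e^{-2\operatorname{dist}(u,J)}$. Then (10) gives
$$
\Lambda'(\theta)\le T'\Big(\frac{\theta}{2\pi^2}+C\Big).
$$
Integration and Chernoff's bound give the upper tail in (7). The lower tail follows by the reflection $u\to-u$.

It remains to prove (A) for $\beta=1$, the case of real Hessians. We superpose two independent samples, a device going back to Gunson [13]. The correlation formula (15) below has counterparts for double dimers and free-field level lines [14]. We derive it directly.

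Condition on the multiset of all $2N$ eigenvalues. Discard points common to both samples, label the others $z_1<\dots<z_{2n}$, and set $s_a=\pm1$ according to the sample containing $z_a$. The measure $\mu^{\otimes2N}$ is permutation invariant. So, among sets of size $n$, the set $S=\{a:s_a=1\}$ has conditional probability proportional to $\Delta(S)\Delta(S^c)$, where $\Delta$ is the positive Vandermonde product.

Let $v_a=(1,z_a,\dots,z_a^{n-1})$, and consider the determinant with rows
$$
\big((1+\epsilon_a)v_a,\ (-1)^a(1-\epsilon_a)v_a\big),\qquad a=1,\dots,2n .
$$
In its Laplace expansion along the first $n$ columns, every $\Delta(S)\Delta(S^c)$ appears with the same sign. The determinant is thus proportional to the conditional average of $\prod_a(1+\epsilon_as_a)$.

Take the half-sum and half-difference of the two blocks of columns. Even rows become $(v_a,\epsilon_av_a)$ and odd rows become $(\epsilon_av_a,v_a)$. Let $V_e,V_o$ be the Vandermonde matrices of the even and odd points, and let $\epsilon_e,\epsilon_o$ be the corresponding diagonal matrices. A Schur complement gives
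$$
\Big\langle\prod_a(1+\epsilon_as_a)\Big\rangle=\det\big(I-\epsilon_eF\epsilon_oF^{-1}\big),\qquad F=V_eV_o^{-1}.
$$

Let $P_e,P_o$ be the monic polynomials vanishing at the even and odd points. For $a$ odd and $b$ even, Lagrange interpolation gives
$$
F_{ba}=\frac{P_o(z_b)}{P_o'(z_a)(z_b-z_a)},\qquad(F^{-1})_{ab}=\frac{P_e(z_a)}{P_e'(z_b)(z_a-z_b)} .
$$
By interlacing, $\alpha_a=-P_e(z_a)/P_o'(z_a)$ and $\alpha_b=P_o(z_b)/P_e'(z_b)$ are positive. The identity $F^{-1}F=I$ then says that $O_{ab}=\sqrt{\alpha_a\alpha_b}/(z_a-z_b)$ is an orthogonal matrix. Reading off the coefficient of $\epsilon_a\epsilon_b$, we find
$$
\langle s_as_b\rangle=-O_{ab}^2\qquad(a\text{ odd},\ b\text{ even}),\tag{15}
$$
while $\langle s_as_b\rangle=0$ for distinct labels of equal parity.

The difference of the two indices is $\sum_{z_a>0}s_a=-\sum_{z_a\le0}s_a$. By (15), its conditional mean square is the sum of $O_{ab}^2$ over pairs with exactly one positive point. Rows and columns belonging to points outside the window contribute at most $1$ each. What remains consists of two blocks of $O$. Each is a Cauchy matrix to which (5), and hence (10), applies, and each has singular values at most $1$.

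To bound such a block, put $\hat u=-\ln\cosh u$. Direct substitution gives
$$
G(\hat u-\hat u')=G(u-u')+G(u+u').
$$
Let $m$ be the measure in (13) for $f_{\rm var}$, and let $\hat m$ be its image under $u\mapsto\hat u$. For every $\hat u\le0$,
$$
(G*\hat m)(\hat u)=(G*m)(u)+(G*m)(-u)\ge\frac1{2\cosh^2u}=\frac{e^{2\hat u}}2 .
$$
The measure $\hat m$ has mass $\gamma/\pi^2$ and compact support. Its density is bounded except for an inverse square-root singularity at $0$, so it lies in $L^{3/2}$. By (10), the squared singular values of each block sum to at most $\gamma T/\pi^2+C\ln(2+T)$. Averaging over the conditioning,
$$
2\operatorname{Var}N_+\le\frac{2\gamma T}{\pi^2}+C\ln(2+T)+2\langle N_{\rm out}\rangle,
$$
which proves (3) for $\beta=1$.

Several questions remain. For real matrices, (1) and (3) place the optimal factor between $1$ and $\gamma$, and we do not know whether the Gaussian orthogonal ensemble is already extremal. Our argument gives no bound for $\beta=4$ or for general $\beta$. The weights in (B) depend on $N$ and pin all but $O(\ln N)$ eigenvalues, so it would also be useful to know how much regularity, uniform in $N$, forces the coefficient back to its Gaussian value.
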